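# Efficiency Bounds at a Fixed Distribution for Conditional Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the accuracy of confidence regions for conditional moment inequalities at a fixed distribution, rather than in the worst case over a class. The bounds apply to any region whose coverage is uniform over small bounded reweightings of that distribution. Suppose that the model is three times differentiable in the parameter, that the identified set has a nondegenerate boundary point, and that the directions of the constraints vary in $\kappa$ dimensions with the covariates. Then no such region converges faster than $(\log n/n)^{2/(4+\kappa)}$, whatever the shape of the conditional mean in the covariates. When $\kappa$ is maximal, I give a sharp bound on the Hausdorff dimension of the set of nearby boundary points that allow local power at any given rate. Only countably many allow root-$n$ power. For interval regression with Lipschitz gradients, a regular design and an identified set with interior, I find the best rate at each distribution. The variance weighted Kolmogorov–Smirnov region, with extra tests at the vertices of the support, attains it at every such distribution.

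## 1 Introduction

This paper asks how small a confidence region for a conditional moment inequality model can be at the distribution that generated the data. The data $(X_i,W_i)$, $i=1,\dots,n$, are iid from $P$, with $X_i\in\mathbb R^{d_X}$. A known function $m(W_i,\theta)\in\mathbb R^{d_Y}$ has conditional mean $\bar m(\theta,x)=E_P(m(W_i,\theta)\mid X_i=x)$. The identified set for $\theta\in\Theta\subseteq\mathbb R^{d_\theta}$ is
$$\Theta_0=\Theta_0(P)=\{\theta\in\Theta:\bar m(\theta,X_i)\ge0\text{ a.s.}\}.$$
I measure the size of a confidence region $\mathcal C_n$ by its excess volume $\operatorname{vol}(\mathcal C_n\setminus\Theta_0)$ and by
$$\Delta(\mathcal C_n)=\sup_{\theta\in\mathcal C_n}d(\theta,\Theta_0).$$
The latter equals the Hausdorff distance when $\mathcal C_n$ contains $\Theta_0$.

The running example is interval regression (Manski and Tamer, 2002). An outcome with conditional mean $(1,X_i')\theta$ is only known to lie in $[W_i^L,W_i^H]$, which gives
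$$m_1=W_i^H-(1,X_i')\theta,\qquad m_2=(1,X_i')\theta-W_i^L.$$
Write $\mu_H$ and $\mu_L$ for the conditional means of $W_i^H$ and $W_i^L$.

Armstrong (2018) shows that Kolmogorov–Smirnov (KS) statistics have better local power than Cramér–von Mises (CvM) statistics at boundary points where the inequalities bind at finitely many values of $x$. Where they bind with positive probability, CvM tests can have root-$n$ power (Andrews and Shi, 2013). Armstrong argues informally that the second case is exceptional under set identification, and he supports the variance weighted KS statistic with a minimax comparison. This leaves open whether some other procedure does much better at distributions that are not the worst case. I obtain three results on this question.

1. **A lower bound at each distribution (Theorem 4.1).** Suppose that the model is smooth in $\theta$ and nondegenerate at one boundary point, and that the directions of the constraints have a $\kappa$-dimensional distribution. Then any region with locally uniform coverage has $\Delta(\mathcal C_n)$ of order at least $(\log n/n)^{2/(4+\kappa)}$. If the region covers all of $\Theta_0$ at once, its excess volume obeys the same bound. Nothing is assumed about smoothness in $x$ or about the set on which the inequalities bind. For $\kappa=d_X$ the bound is the familiar *worst case* rate under two derivatives, including the logarithm.

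2. **How exceptional faster local power is (Theorems 4.2 and 4.3).** Let $\kappa=d_\theta-1$ and $0\le s\le d_\theta-1$, and write $\{s\}$ for the fractional part of $s$. Near a nondegenerate boundary point, the boundary points at which some valid test has power at distance $n^{-1/(2+\beta(s))}$ form a set of Hausdorff dimension at most $s$, where
$$\beta(s)=\frac{\lfloor s\rfloor}{2}+\frac{\{s\}}{1+\{s\}}.\tag{1}$$
The bound is attained for every $s$. Only countably many of these points allow root-$n$ power.

3. **One region is rate optimal at every smooth distribution (Theorem 4.4).** Consider interval regression with an identified set that has an interior, conditional means with Lipschitz gradients, and a design density bounded above and below on a piecewise smooth support. The best rate at $P$ is then one of exactly $d_X+1$ rates. The variance weighted KS region attains $d_X$ of them, and attains the last once tests at the vertices of the support are added. A region built with knowledge of $P$ therefore cannot improve on its rate.

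Sections 1.1 and 1.2 define the KS region and review earlier work. Section 2 explains the ideas, Section 3 gives the assumptions, Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

### 1.1 Definition of Test Statistics

The lower bounds do not refer to a particular statistic. The upper bound uses the following one. Let $\mathcal G$ be the class of indicators of Euclidean balls, with arbitrary radius and arbitrary center in $\mathbb R^{d_X}$. Let $E_n$ denote a sample mean, let $\hat\sigma_j(\theta,g)$ be the sample standard deviation of $m_j(W_i,\theta)g(X_i)$, and put $\sigma_n=(\log n)/\sqrt n$ and $|t|_-=\max\{-t,0\}$. Following Armstrong (2014), define
$$T_n(\theta)=\max_j\sup_{g\in\mathcal G}\left|\frac{E_nm_j(W_i,\theta)g(X_i)}{\hat\sigma_j(\theta,g)\vee\sigma_n}\right|_-,\qquad \mathcal C_n^{KS}=\left\{\theta\in\Theta:T_n(\theta)\le\bar c\sqrt{\frac{\log n}{n}}\right\}.$$
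Theorem 3.1 of that paper applies when the functions $m_jg$ are uniformly bounded and have polynomial covering numbers, as they do in interval regression with bounded data and compact $\Theta$. It states that, for a large enough constant $\bar c$, this region contains $\Theta_0$ with probability tending to one, uniformly in the distribution. I fix such a $\bar c$.

### 1.2 Related Literature

Rates for weighted KS statistics are derived by Armstrong (2014), Armstrong and Chan (2016) and Chetverikov (2018). The lower bounds that I know of for these problems, such as those of Chetverikov (2018) and Menzel (2014), are minimax bounds, so they show that some distribution in a class is difficult. Armstrong (2014) notes this limitation of minimax comparisons and compares his statistic with specific competitors in favorable cases. The observation that flat contact tends to disappear at neighboring boundary points is due to Armstrong (2015, 2018). Theorem 4.2 makes it precise. Kaido and Santos (2014) develop root-$n$ efficiency theory for finitely many convex moment inequalities, a case that Assumption 3.3(iv) below excludes.

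In nonparametric regression, Low (1997), Cai, Low and Xia (2013) and Armstrong and Kolesár (2018) evaluate uniformly valid confidence intervals at a single function. I use the same type of benchmark. The second moment method for mixtures of local perturbations is standard (Dümbgen and Spokoiny, 2001; Ingster and Suslina, 2003). The difference here is that the perturbations must be found around a given distribution, rather than one chosen for the purpose.

In optimization, it is known that almost every linear perturbation of a problem is nondegenerate (Spingarn and Rockafellar, 1979; Drusvyatskiy and Lewis, 2011). The almost everywhere statements below use that idea. The dimension bound combines the parametrization of Minty (1962) with a packing argument in the style of Bárány and Larman (1988). Buczolich and Seuret (2017) bound the dimension of the set where a convex function has a given Hölder exponent. For functions of one variable, their bound is essentially the geometric part of Theorem 4.2(ii). With more variables the relevant quantity is the volume of an approximate subdifferential, which the Hölder exponent does not determine.

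## 2 Intuition for the Results

In interval regression, the largest intercept compatible with a slope $b$ is
$$\tau(b)=\operatorname*{ess\,inf}_x\,[\mu_H(x)-b'x].$$
This function is concave however rough $\mu_H$ may be. Raise the intercept to $\tau(b)+a$. If the inequality then fails at $x$, the vector $-x$ is a supergradient of $\tau$ at $b$ up to an error $a$. A concave function cannot bend sharply at most points. For most $b$, these values of $x$ therefore lie in a ball with radius of order $\sqrt a$.

Raising $\mu_H$ by $a$ on that ball puts the new parameter in the identified set. The sample carries information of order $na^{2+d_X/2}$ about this change, so it cannot be detected when $a\ll n^{-2/(4+d_X)}$.

The logarithm comes from a dichotomy. If the violations occur in many different places as $b$ varies, the region must rule out all of these changes, and this costs a factor $\log n$ in information. If instead the same values of $x$ serve many slopes, those values have a probability that is smaller by a power of $a$, and the problem is harder still.

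For the upper bound, note that a convex set is determined by its supporting half-spaces at a dense set of boundary points. Boundary points with unusual contact therefore do not slow the KS region down. Both bounds are governed by typical boundary points, which is why they match.

## 3 Assumptions

### 3.1 Assumptions on Confidence Regions

Fix $\alpha\in(0,1)$. Let $\mathcal N_\varepsilon(P)$ be the set of distributions $Q$ that give $X_i$ the same marginal law as $P$ and satisfy $|dQ/dP-1|\le\varepsilon$. Regions are jointly measurable in $\theta$ and the data. They may be randomized, and they may depend on $P$.

**Assumption 3.1.** For some $\varepsilon>0$,
$$\liminf_n\inf_{Q\in\mathcal N_\varepsilon(P)}\inf_{\theta\in\Theta_0(Q)}Q(\theta\in\mathcal C_n)\ge1-\alpha.$$

**Assumption 3.2.** For some $\varepsilon>0$,
$$\liminf_n\inf_{Q\in\mathcal N_\varepsilon(P)}Q(\Theta_0(Q)\subseteq\mathcal C_n)\ge1-\alpha.$$

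These are local versions of the coverage criteria of Imbens and Manski (2004) and Chernozhukov, Hong and Tamer (2007). Some uniformity is needed, since otherwise $\mathcal C_n=\Theta_0(P)$ would qualify.

As in Andrews and Shi (2013) and Armstrong (2014), coverage may not rely on smoothness in $x$. This excludes methods whose validity rests on bounds on derivatives, such as the nonparametric procedures of Chernozhukov, Lee and Rosen (2013). Theorem 4.5(i) gives a case in which a known bound on second derivatives would not help.

### 3.2 Conditions on Data Generating Process

Let $\bar m_{\theta,j}$ be the gradient of $\bar m_j$ in $\theta$, and let $\nu_j=\bar m_{\theta,j}/\|\bar m_{\theta,j}\|$ be its direction.

**Assumption 3.3.** There are a boundary point $\theta^*$ of $\Theta_0$, an open ball $U\subseteq\Theta$ centered at $\theta^*$, a unit vector $\mathbf e$ and constants $\eta,K,\kappa>0$ with the following properties. Let $\Xi=\{(j,x):\bar m_j(\theta^*,x)\le\eta\}$.

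i.) For all $(j,x)$, the function $\bar m_j(\cdot,x)$ has three continuous derivatives on $U$, each bounded by $K$. Also $E(|m_j(W_i,\theta)|\mid X_i=x)\le K$ for $\theta\in U$.

ii.) $\bar m_{\theta,j}(\theta,x)'\mathbf e\le-\eta$ for $\theta\in U$ and $(j,x)\in\Xi$.

iii.) There is a function $S=S(X_i,W_i)$ with $|S|\le1$ and $E(S\mid X_i)=0$ such that $E(m_j(W_i,\theta)S\mid X_i=x)\ge\eta$ for $\theta\in U$ and $(j,x)\in\Xi$.

iv.) $P\big((j,X_i)\in\Xi,\ \|\nu_j(\theta,X_i)-u\|\le r\big)\le Kr^\kappa$ for all $j$, $\theta\in U$, $u\in\mathbb R^{d_\theta}$ and $r>0$.

Part (ii) is the Mangasarian–Fromovitz constraint qualification.

Part (iii) says that a small reweighting of the data can relax the nearly binding inequalities. It holds, after shrinking $U$ and $\eta$, if the moments are bounded and conditionally mean square continuous in $\theta$ uniformly in $x$, and if the conditional covariance matrix $\Sigma$ of the nearly binding moments has eigenvalues bounded away from zero. One can then take $S$ proportional to $\mathbf 1'\Sigma^{-1}(m-\bar m)$, using those moments at $\theta^*$.

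Part (iv) says that the covariates rotate the constraints in at least $\kappa$ dimensions. For example, suppose that $\theta$ enters through the index $(1,x')\theta$ and that $X_i$ is bounded. Then (iv) holds when $\kappa$ components of $X_i$ have a bounded joint density. Some such condition is needed, since root-$n$ regions are available when $X_i$ has finite support.

### 3.3 Primitive Conditions for Interval Regression

**Assumption 3.4.** In the interval regression model, $X_i$ has bounded support and a bounded density, and $-\overline Y\le W_i^L\le W_i^H\le\overline Y$. The conditional variances of $W_i^H$ and $W_i^L$ are bounded away from zero. The set $\Theta$ is compact, and its interior contains every $\theta\in\mathbb R^{d_X+1}$ that satisfies the inequalities.

**Theorem 3.1.** *If Assumption 3.4 holds and $\Theta_0$ has nonempty interior, then Assumption 3.3 holds at every boundary point, with $\kappa=d_X=d_\theta-1$.*

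The next condition is used only in Section 4.3.

**Assumption 3.5.**

i.) $\Theta_0$ has nonempty interior.

ii.) $\mu_H$ and $\mu_L$ extend to functions on $\mathbb R^{d_X}$ with Lipschitz gradients.

iii.) The support of $X_i$ is a compact set $\mathcal X=\{x:h_i(x)\ge0\text{ for all }i\}$, defined by finitely many $C^2$ functions. At each $x\in\mathcal X$, the gradients $\nabla h_i(x)$ with $i\in I(x)=\{i:h_i(x)=0\}$ are linearly independent. The density of $X_i$ is bounded away from zero on $\mathcal X$.

Boxes, simplices, balls and their products satisfy the condition on $\mathcal X$. The inequalities may bind at infinitely many points, with singular second derivatives, or on the boundary of the support.

## 4 Efficiency Results

### 4.1 Lower Bounds for Confidence Regions

**Theorem 4.1.** *Under Assumption 3.3 there is a constant $c>0$, depending only on $P$ and the model, with the following properties.*

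*i.) Every region satisfying Assumption 3.1 has*
$$\liminf_nP\left(\Delta(\mathcal C_n)\ge c\,(\log n/n)^{2/(4+\kappa)}\right)\ge1-\alpha.$$

*ii.) Every region satisfying Assumption 3.2 has*
$$\liminf_nP\left(\operatorname{vol}(\mathcal C_n\setminus\Theta_0)\ge c\,(\log n/n)^{2/(4+\kappa)}\right)\ge1-\alpha.$$

In interval regression, identified sets without an interior can be treated as well.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.4 hold, and suppose that $\Theta_0$ has more than one point. If $\Theta_0$ has an interior point, Theorem 4.1(i) holds with $\kappa=d_X$. Otherwise, for each $\zeta>0$ there is a $c>0$ with*
$$\liminf_nP(\Delta(\mathcal C_n)\ge cn^{-1/3})\ge1-\alpha-\zeta.$$

Thus, in a correctly specified interval regression satisfying Assumption 3.4, a valid region can converge at the root-$n$ rate only if $\theta$ is point identified.

### 4.2 Local Power Along the Boundary

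Call a sequence $\theta_n$ *detectable* if some region satisfying Assumption 3.1 has $\limsup_nP(\theta_n\notin\mathcal C_n)>\alpha$. Let $\Gamma(r)$ be the set of boundary points $\theta_0$ for which some sequence $\theta_n=\theta_0+O(n^{-r})$ is detectable. The test may be tailored to both $P$ and $\theta_0$. "Almost every" refers to surface measure on the boundary, and $\dim_H$ denotes Hausdorff dimension.

**Theorem 4.2.** *Under Assumption 3.3, $\theta^*$ has a neighborhood $U_0$ with the following properties.*

*i.) For almost every boundary point $\theta_0\in U_0$, no sequence $\theta_0+o(n^{-2/(4+\kappa)})$ is detectable.*

*ii.) If $\kappa=d_\theta-1$, then $\Gamma(1/2)\cap U_0$ is countable. Moreover, for $0\le s\le d_\theta-1$ and $\beta$ as in (1),*
$$\dim_H\left(\Gamma\Big(\frac1{2+\beta(s)}\Big)\cap U_0\right)\le s.$$

**Theorem 4.3.** *If Assumption 3.4 holds and $\Theta_0$ has nonempty interior, Theorem 4.2 holds with $\kappa=d_X$ and $U_0=\mathbb R^{d_\theta}$. For every $d_X\ge1$ and $s\in[0,d_X]$, there is such a distribution with $\dim_H\Gamma(1/(2+\beta(s)))=s$.*

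For integer $s$ the rate is $n^{-2/(4+s)}$, the usual rate for a twice differentiable function of $s$ variables. Between the integers it is strictly slower than that formula would suggest.

### 4.3 The Best Rate at Each Distribution

Let Assumptions 3.4 and 3.5 hold. A *contact pair* at a boundary point $\theta_0$ is a pair $(j,x)$ with $x\in\mathcal X$ and $\bar m_j(\theta_0,x)=0$. Different contact pairs give different outer unit normals to the convex body $\Theta_0$, so almost every boundary point has exactly one.

Let $\ell(P)\in\{0,\dots,d_X\}$ be the largest value of $\#I(x)$ that occurs at the contact pair on a set of boundary points of positive measure. Thus $\ell(P)=0$ means that contact is almost always interior, while $\ell(P)=d_X$ means that contact at a vertex of the support has positive measure. Define
$$r_n(P)=\begin{cases}(\log n/n)^{2/(4+d_X+\ell(P))}&\text{if }\ell(P)<d_X,\\ n^{-1/(2+d_X)}&\text{if }\ell(P)=d_X.\end{cases}$$

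A *vertex* is a point of $\mathcal X$ with $\#I(x)=d_X$. There are finitely many, say $J$. For each vertex, let $A$ be the ball around it of radius $n^{-1/(2+d_X)}$, and let $N_A$ be the number of observations in $A$. Let $\mathcal C_n^*$ be the set of $\theta\in\mathcal C_n^{KS}$ that satisfy
$$\sum_{i:X_i\in A}m_j(W_i,\theta)\ge-\overline Y\sqrt{2N_A\log(2J/\alpha)}\tag{2}$$
for $j=1,2$ and all of these balls. If there are no vertices, $\mathcal C_n^*=\mathcal C_n^{KS}$.

**Theorem 4.4.** *Let $P$ satisfy Assumptions 3.4 and 3.5.*

*i.) For each $\zeta>0$ there is a $c>0$ such that every region satisfying Assumption 3.1 has*
$$\liminf_nP(\Delta(\mathcal C_n)\ge c\,r_n(P))\ge1-\alpha-\zeta.$$
*Under Assumption 3.2 the same holds with $\operatorname{vol}(\mathcal C_n\setminus\Theta_0)$ in place of $\Delta(\mathcal C_n)$. If $\ell(P)<d_X$, one may take $\zeta=0$.*

*ii.) The region $\mathcal C_n^*$ satisfies Assumption 3.2, and both $\Delta(\mathcal C_n^*)$ and $\operatorname{vol}(\mathcal C_n^*\setminus\Theta_0)$ are $O_P(r_n(P))$. If $\ell(P)<d_X$, the same is true of $\mathcal C_n^{KS}$.*

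Every value $\ell$ occurs: take $\mathcal X=[-1,1]^{d_X}$ and $\mu_H=-\mu_L=1/4+\sum_{i\le d_X-\ell}x_i^2$.

The shape of the support can matter a great deal. With parallel linear bounds and $d_X\ge2$, the best rate is $(\log n/n)^{2/(5+d_X)}$ on a ball and $n^{-1/(2+d_X)}$ on a cube.

**Theorem 4.5.** *Let Assumptions 3.4 and 3.5 hold, with $\ell(P)=0$.*

*i.) Suppose that the conditional covariance matrix of $(W_i^H,W_i^L)$ has eigenvalues bounded away from zero. Require Assumption 3.1 only over those $Q\in\mathcal N_\varepsilon(P)$ whose conditional means differ from $(\mu_H,\mu_L)$ by at most $\varepsilon$ in $C^2$ norm. Then the bound on $\Delta$ in Theorem 4.4(i) still holds, with $c$ depending on $\varepsilon$.*

*ii.) Suppose that the density and the conditional variances are continuous on $\mathcal X$. Let $\mathcal C_n$ invert an instrument based CvM test of Armstrong (2018) with exponent $p<\infty$, using bounded weights or variance weights truncated at $\sigma_n$. Let its critical value, kernel and integrating measure satisfy Assumptions 3.1, 3.3 and 3.4 of that paper. Then, for some $c>0$,*
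$$P\left(\Delta(\mathcal C_n)\ge cn^{-2/(4+d_X+2(d_X+1)/p)}\right)\to1.$$

Hence these CvM regions miss the best rate by a power of $n$ at every such distribution.

## 5 Conclusion

When continuous covariates rotate the constraints, nonparametric rates hold at each distribution that satisfies Assumption 3.3. In smooth interval regression, the recommendation of the variance weighted KS statistic therefore needs no minimax criterion. With the vertex tests added, it has the best rate at each distribution among all regions with locally uniform coverage.

The constants depend on $P$, and I have not optimized them. The results concern the full vector $\theta$, and they do not rule out faster rates for an individual component.

## Appendix A: Auxiliary Results

Assumption 3.3 is in force throughout this appendix. Put $k=d_\theta-1$. The constants $c,C>0$ depend on $P$ and the model and may change from line to line. The number $a$ is always below a small constant. Lebesgue measure is written $|\cdot|$.

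### A.1 Local Coordinates and Perturbations

Write $\xi=(j,x)$ and $\bar m_\xi(\theta)=\bar m_j(\theta,x)$. Let $\pi$ be the product of counting measure in $j$ and the law of $X_i$. Take $\theta^*$ as the origin, and use orthonormal coordinates $\theta=(t,b)\in\mathbb R\times\mathbb R^k$ with first axis $\mathbf e$. By continuity $\theta^*\in\Theta_0$, so after discarding a null set we have $\bar m_\xi(0)\ge0$ for all $\xi$.

Fix $t_0\le1$ so that $[-t_0,t_0]^{k+1}\subset U$ and so that $\bar m_\xi\ge\eta/2$ on this cube for $\xi\notin\Xi$. Let $\Xi_0=\{\xi:\bar m_\xi(0)\le\eta t_0/2\}$. For $\xi\in\Xi_0$ and $b$ in a small cube $B'$ centered at $0$, the function $t\mapsto\bar m_\xi(t,b)$ is strictly decreasing and changes sign on $[-t_0,t_0]$. Call its root $\tau_\xi(b)$. By the implicit function theorem, the first three derivatives of $\tau_\xi$ are bounded by a constant $L$, uniformly in $\xi$.

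The constraints outside $\Xi_0$ are bounded away from zero near the origin. Hence, near the origin,
$$\Theta_0=\{t\le\tau(b)\},\qquad\tau(b)=\operatorname*{ess\,inf}_{\xi\in\Xi_0}\tau_\xi(b).$$
Since the origin is a boundary point, $\pi(\Xi_0)>0$ and $\tau(0)=0$. Discard a further null set so that the essential infimum is an infimum at rational $b$. By the common Lipschitz bound, it is then an infimum at all $b$. The function $\tau$ is $L$-Lipschitz, and $\tau(b)-L\|b\|^2/2$ is concave.

Shrink $B'$ so that $|B'|\le1$ and the graph of $\tau$ lies well inside the neighborhood just described. Let $B$ be the concentric open cube with half the side. For $b\in B$ and $a\ge0$, define
$$\theta(b,a)=(\tau(b)+a,b),\qquad\Xi(b,a)=\{\xi\in\Xi_0:\tau_\xi(b)\le\tau(b)+a\},\qquad v(b,a)=\pi(\Xi(b,a)).$$
Let $V(b,a)$ be the set of $x$ with $(j,x)\in\Xi(b,a)$ for some $j$. Its probability is at most $v(b,a)$. The Lipschitz bound gives
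$$d(\theta(b,a),\Theta_0)\ge a/(1+L).\tag{3}$$

Put $K_1=K/\eta$. For a function $w(x)$ with values in $[0,1]$, define $Q_w$ by
$$dQ_w/dP=1+K_1a\,w(X_i)S.$$
Then $Q_w\in\mathcal N_\varepsilon(P)$ for small $a$.

**Lemma A.1.** *If $w=1$ on $V(b,a)$, then $\Theta_0(Q_w)$ contains $\theta(b,a')$ for $0\le a'\le a$. It also contains every point within $a/(1+L)$ of $\theta(b,0)$. Moreover,*
$$1+\chi^2(Q_w^n,P^n)\le\exp\{K_1^2na^2P(w(X_i)>0)\}.\tag{4}$$

*Proof.* At any of the stated points, only constraints in $\Xi(b,a)$ can be violated under $P$, and by at most $Ka$. Passing to $Q_w$ adds $K_1aw(x)E(m_jS\mid X_i=x)$ to the conditional mean. On $\Xi$ this is at least $Kaw(x)$. Off $\Xi$ it is at least $-K_1Ka\ge-\eta/2$. Finally, $E_P(dQ_w/dP)^2\le1+K_1^2a^2P(w>0)$, which gives (4). ∎

I repeatedly use the fact that total variation distance is at most $\sqrt{\chi^2}$.

### A.2 The Size and Overlap of Violations

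Let $\iota_1,\dots,\iota_k$ be the coordinate vectors, and define
$$D(b,a)=\sum_{i=1}^k\left[\frac{2\tau(b)-\tau(b+\sqrt a\,\iota_i)-\tau(b-\sqrt a\,\iota_i)}{a}+L+2\right].$$
Each term is at least $2$, because $\tau-L\|\cdot\|^2/2$ is concave.

**Lemma A.2.**

*i.) For $b\in B$, $y\in\mathbb R^k$ and $r>0$ with $r\ge a$,*
$$\pi\{\xi\in\Xi(b,a):\|\nabla\tau_\xi(b)-y\|\le r\}\le Cr^\kappa.$$

*ii.) The set $\{\nabla\tau_\xi(b):\xi\in\Xi(b,a)\}$ has diameter at most $\sqrt a\,D(b,a)$. Hence $v(b,a)\le CD(b,a)^\kappa a^{\kappa/2}$.*

*iii.) $\int_BD(b,a)\,db\le C$, and $\sup_aD(b,a)<\infty$ for almost every $b$.*

*Proof.* (i) At $(\tau_\xi(b),b)$, the direction $\nu_\xi$ is the normalization of $(-1,\nabla\tau_\xi(b))$. This is a Lipschitz function of $\nabla\tau_\xi(b)$. For $\xi\in\Xi(b,a)$ it is within $Ca$ of $\nu_\xi(\theta(b,0))$. Now apply Assumption 3.3(iv) at $\theta(b,0)$.

(ii) For $\xi\in\Xi(b,a)$,
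$$\tau(b\pm\sqrt a\,\iota_i)\le\tau_\xi(b\pm\sqrt a\,\iota_i)\le\tau(b)+a\pm\sqrt a\,\partial_i\tau_\xi(b)+La/2.$$
These two inequalities confine $\partial_i\tau_\xi(b)$ to an interval that does not depend on $\xi$. Its length is $\sqrt a$ times the $i$th term of $D(b,a)$. The bound on $v$ follows from (i).

(iii) Along a line in direction $\iota_i$, put $\psi(z)=\tau(z+\sqrt a)-\tau(z)$, so that $|\psi|\le L\sqrt a$. The numerator in the $i$th term is $\psi(z-\sqrt a)-\psi(z)$. Its integral over an interval telescopes and is at most $2La$. Fubini's theorem gives the first claim. The second follows from Alexandrov's theorem that a concave function has a second order expansion almost everywhere. ∎

The next lemma is the dichotomy of Section 2. Constraints that nearly bind at many boundary points have total mass much smaller than $a^{\kappa/2}$.

**Lemma A.3.** *Let $\epsilon=\min\{\kappa,1\}/40$, and let $H$ be the set of $\xi$ with $|\{b\in B:\xi\in\Xi(b,a)\}|>a^\epsilon$. Then $\pi(H)\le Ca^{\kappa/2+\kappa/20}$.*

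*Proof.* I first show that, for $u=\tau_\xi-\tau_{\xi'}$ and $0<r\le1$,
$$|\{b\in B:|u(b)|\le a,\ \|\nabla u(b)\|>r\}|\le Car^{-3/2}.\tag{5}$$
At each point of this set, $|\partial_iu|>r'=r/\sqrt k$ for some $i$. Fix $i$ and a line in direction $\iota_i$. Third derivatives are bounded, so the part of the line in $B$ splits into at most $Cr^{-1/2}$ intervals on each of which $\partial_iu$ is within $r'/4$ of an affine function.

In each interval, the points with $|\partial_iu|>r'$ lie where that affine function exceeds $3r'/4$ in absolute value. This is a union of at most two subintervals. On each of them $u$ is monotone with $|\partial_iu|\ge r'/2$, so $\{|u|\le a\}$ has length at most $4a/r'$ there. Summing over intervals and integrating over lines gives (5).

Let $q=\pi(H)$ and $g(b)=\pi(H\cap\Xi(b,a))$. By Fubini's theorem $\int_Bg\ge qa^\epsilon$. Since $|B|\le1$, it follows that $\int_Bg^2\ge q^2a^{2\epsilon}$.

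The integral $\int_Bg^2$ is the measure of the triples $(\xi,\xi',b)$ with $\xi,\xi'\in H\cap\Xi(b,a)$. Every such triple has $|u(b)|\le a$. Take $r=a^{3/5}$. Triples with $\|\nabla u(b)\|\le r$ have measure at most $Cqr^\kappa$, by Lemma A.2(i). The rest have measure at most $Cq^2a^{1/10}$, by (5). Therefore
$$q^2a^{2\epsilon}\le Cqa^{3\kappa/5}+Cq^2a^{1/10}.$$
Since $2\epsilon\le1/20$, the last term is at most half the left side for small $a$. Thus $q\le Ca^{3\kappa/5-2\epsilon}\le Ca^{11\kappa/20}$. ∎

### A.3 A Mixture Bound

**Lemma A.4.** *Let $a=a_n\to0$, and let $G=G_n\subseteq B$ have positive measure. For $b\in G$, let $w_b(x)\in[0,1]$ be jointly measurable and equal to $1$ on $V(b,a)$. Put $A_b=\{w_b>0\}$. Suppose that there are numbers $v,\delta>0$ and a set $H_X$, all depending on $n$, such that*

- *$P(X_i\in A_b)\le v$ for $b\in G$;*
- *$|\{b\in G:x\in A_b\}|\le\delta|G|$ for $x\notin H_X$;*
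- *$\delta\to0$, $\ na^2P(X_i\in H_X)\to0$, and $8K_1^2na^2v\le\log(1/\delta)$ for large $n$.*

*Then, under Assumption 3.1,*
$$\liminf_nP\big(\Delta(\mathcal C_n)\ge a/(1+L)\big)\ge1-\alpha,$$
*and this conclusion uses coverage only at the distributions $Q_{w_b}$. Under Assumption 3.2,*
$$\liminf_nP\big(\operatorname{vol}(\mathcal C_n\setminus\Theta_0)\ge a|G|/2\big)\ge1-\alpha.$$

*Proof.* Put $t=K_1^2na^2$, so that $e^{2tv}\le\delta^{-1/4}$. Draw $b_1,b_2,\dots$ independently and uniformly from $G$. Let $Q_M$ be $Q_w$ with $w=\max_{i\le M}w_{b_i}$, and let $\bar Q_M$ be the average of $Q_M^n$ over the draws. Throughout, $\Delta$ and $\Theta_0$ refer to $P$.

*Step 1: $\chi^2(\bar Q_M,P^n)\to0$ if $1\le M\le\delta^{-1/3}$.* Let $A=\bigcup_{i\le M}A_{b_i}$, and let $(w',A')$ be an independent copy of $(w,A)$. Then
$$1+\chi^2(\bar Q_M,P^n)=E\big(1+K_1^2a^2E_P[ww'S^2]\big)^n\le E\exp\{tP(A\cap A')\}.$$
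We have $P(A\cap A')\le P(H_X)+\sum_{i\le M}R_i$, where $R_i=P((A_{b_i}\cap A')\setminus H_X)$. Given $A'$, the $R_i$ are independent and lie in $[0,v]$. Their mean is at most $\delta P(A')\le\delta Mv$. By convexity, $e^{tR_i}\le1+(R_i/v)e^{tv}$. The display is therefore at most
$$\exp\{tP(H_X)+M^2\delta e^{tv}\}\to1.$$

*Step 2: the distance.* Take $M=1$. By Lemma A.1 and Assumption 3.1, $\mathcal C_n$ contains $\theta(b_1,a)$ with $Q_1^n$-probability at least $1-\alpha-o(1)$, uniformly in $b_1$. By (3), $\bar Q_1(\Delta(\mathcal C_n)\ge a/(1+L))\ge1-\alpha-o(1)$. Step 1 transfers this to $P$.

*Step 3: the volume.* Take $M=\lfloor\delta^{-1/3}\rfloor$. Let $\theta_i=\theta(b_i,u_ia)$, where the $u_i$ are independent and uniform on $(0,1)$. Each $\theta_i$ is uniform on a layer $\Lambda$ that is disjoint from $\Theta_0$ and has volume $a|G|$. Let $\mathbb P_M$ be the joint law of all the $\theta_i$ and a sample from $Q_M$. Consider the event
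$$F=\{\theta_1,\dots,\theta_M\in\mathcal C_n,\ \theta_{M+1}\notin\mathcal C_n\}.$$
Under $\mathbb P_{M+1}$, the first $M+1$ points are exchangeable given the data. At most one of them can be the only point left out. Hence $\mathbb P_{M+1}(F)\le1/(M+1)$.

The densities of $Q_M$ and $Q_{M+1}$ with respect to $P$ are at least $1/2$. They differ by at most $K_1a$, and only on $A_{b_{M+1}}$. So $\chi^2(Q_M,Q_{M+1})\le2K_1^2a^2v$, and the Cauchy–Schwarz inequality gives
$$\mathbb P_M(F)^2\le e^{2tv}\,\mathbb P_{M+1}(F)\le\delta^{1/12}\to0.$$

Under $\mathbb P_M$, the point $\theta_{M+1}$ is independent of everything else. With $Z=|\Lambda\setminus\mathcal C_n|/|\Lambda|$, this gives
$$\mathbb P_M(F)=\mathbb E_M\big[Z\,1\{\theta_1,\dots,\theta_M\in\mathcal C_n\}\big].$$
By Lemma A.1 and Assumption 3.2, the indicator equals one with probability at least $1-\alpha-o(1)$. Markov's inequality now gives $\bar Q_M(Z\le1/2)\ge1-\alpha-o(1)$. Step 1 transfers this to $P$. ∎

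### A.4 The Exceptional Set

The function $\beta$ in (1) is continuous and strictly increasing.

**Lemma A.5.** *Suppose that $\kappa=k$. Then $\{b\in B:v(b,0)>0\}$ is countable. For $s\in[0,k]$,*
$$\dim_H\Big\{b\in B:\limsup_{a\to0}a^{-\beta(s)}v(b,a)>0\Big\}\le s.$$

*Proof.* For a given $a\ge0$, let $\mathcal K_b$ be the closed convex hull of $\{Lb-\nabla\tau_\xi(b):\xi\in\Xi(b,a)\}$. These sets are uniformly bounded. The functions $L\|b\|^2/2-\tau_\xi(b)$ are convex. Their supremum $\Phi$ therefore satisfies $\Phi(\tilde b)\ge\Phi(b)-a+y'(\tilde b-b)$ for $y\in\mathcal K_b$. Adding the same inequality with $b$ and $\tilde b$ exchanged gives
$$(\tilde b-b)'(\tilde y-y)\ge-2a\qquad\text{for }y\in\mathcal K_b,\ \tilde y\in\mathcal K_{\tilde b}.\tag{6}$$

Take $a=0$. If $v(b,0)>0$, then $\mathcal K_b$ has positive volume by Lemma A.2(i). By (6), the sets belonging to different $b$ have disjoint interiors. This proves countability.

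Now let $s<k$, since the case $s=k$ is trivial. Fix $s'\in(s,k)$ and $\beta'\in(\beta(s),\beta(s'))$. Write $s'=q+f$, with $q$ an integer and $0\le f<1$. I construct a cover of $\mathcal E_a=\{b\in B:v(b,a)\ge a^{\beta'}\}$.

*Step 1: ellipsoids.* By John's theorem, there are a point $y_b$ and a centered, possibly degenerate, ellipsoid $E_b$ with
$$y_b+E_b\subseteq\mathcal K_b\subseteq y_b+kE_b.$$
Replace each semi-axis length by its maximum with $\sqrt a$, and call the resulting numbers $\rho_1\le\dots\le\rho_k\le C$. Put $\omega_b=\prod_i\rho_i$. The set $\mathcal K_b$ can be covered by $C\omega_ba^{-k/2}$ balls of radius $\sqrt a$. Lemma A.2(i) then gives $v(b,a)\le C\omega_b$. Hence $\omega_b\ge ca^{\beta'}$ on $\mathcal E_a$.

*Step 2: packing.* Let $\mathbb B$ be the unit ball, and put
$$R_b=b+y_b+\tfrac12E_b+\sqrt a\,\mathbb B.$$
These sets lie in a fixed bounded set, and $|R_b|\ge c\omega_b$. Choose a maximal family $\mathcal B\subseteq\mathcal E_a$ for which they are disjoint. This family is finite, and $\sum_{b\in\mathcal B}\omega_b\le C$.

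For each $\tilde b\in\mathcal E_a$, the set $R_{\tilde b}$ meets $R_b$ for some $b\in\mathcal B$. Put $u=\tilde b-b$ and $\psi_b(u)=\max_{z\in E_b}u'z$. The intersection gives the upper bound below, and (6) gives the lower bound:
$$\psi_b(u)+\psi_{\tilde b}(u)-2a\le u'(y_{\tilde b}-y_b)\le-\|u\|^2+\tfrac12\psi_b(u)+\tfrac12\psi_{\tilde b}(u)+2\sqrt a\|u\|.$$
Using $2\sqrt a\|u\|\le2a+\|u\|^2/2$, we get $\|u\|^2+\psi_b(u)\le8a$. In the axes of $E_b$, this implies $|u_i|\le8a/\rho_i$. So $\mathcal E_a$ is covered by boxes with these half-sides, one for each $b\in\mathcal B$.

*Step 3: summation.* Each box is covered by $C\prod_{i\le q}(\rho_{q+1}/\rho_i)$ cubes of side $a/\rho_{q+1}\le\sqrt a$. The $s'$th powers of their diameters sum to at most $Ca^{s'}/(\rho_{q+1}^f\prod_{i\le q}\rho_i)$. The denominator satisfies
$$\rho_{q+1}^f\prod_{i\le q}\rho_i=\Big(\prod_{i\le q+1}\rho_i\Big)^f\Big(\prod_{i\le q}\rho_i\Big)^{1-f}\ge c\,\omega_b^f\,a^{q(1-f)/2}.$$
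Also, $s'-q(1-f)/2=(1+f)\beta(s')$. The sum for one box is therefore at most
$$Ca^{(1+f)\beta(s')}\omega_b^{-f}\le C\omega_b\,a^{(1+f)(\beta(s')-\beta')}.$$
Summing over $\mathcal B$ leaves a constant times a positive power of $a$, which is summable over dyadic $a$. Hence the points that lie in $\mathcal E_a$ for infinitely many dyadic $a$ have zero $s'$-dimensional Hausdorff measure. Since $v(b,\cdot)$ is monotone and $\beta'>\beta(s)$, they include the set in the lemma. Let $s'\downarrow s$. ∎

## Appendix B: Proofs

In the interval regression model, write $d=d_X$ and $z=(1,x')'$.

### B.1 Proof of Theorem 3.1

Let $\theta^\circ$ be an interior point of $\Theta_0$. Shifting its intercept up and down shows that, for some $\rho_0>0$,
$$\bar m_j(\theta^\circ,x)\ge\rho_0\quad\text{for }j=1,2\text{ and almost all }x.\tag{7}$$
The sum $\bar m_1+\bar m_2$ does not depend on $\theta$ and is at least $2\rho_0$. So, for $\eta\le\rho_0/2$, each $x$ has at most one $j$ with $(j,x)\in\Xi$.

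Part (i) of Assumption 3.3 follows from linearity and boundedness. For (ii), take $\mathbf e$ in the direction of $\theta^*-\theta^\circ$. On $\Xi$,
$$\bar m_{\theta,j}'(\theta^*-\theta^\circ)=\bar m_j(\theta^*,x)-\bar m_j(\theta^\circ,x)\le-\rho_0/2.$$
For (iii), take $S=(m_j-\bar m_j)/(2\overline Y)$ when $(j,X_i)\in\Xi$, and $S=0$ when there is no such $j$. This does not depend on $\theta$, and $E(m_jS\mid X_i)$ is the conditional variance divided by $2\overline Y$. Decreasing $\eta$ only shrinks $\Xi$, so (ii) and (iii) hold for small $\eta$. Part (iv) holds with $\kappa=d$ because $x\mapsto z/\|z\|$ is bi-Lipschitz on bounded sets and the density is bounded. ∎

### B.2 Proofs of Theorem 4.1 and Corollary 4.1

Let $a=c_1(\log n/n)^{2/(4+\kappa)}$. By Lemma A.2(ii)–(iii) and Markov's inequality, there is a set $G\subseteq B$ with $|G|\ge|B|/2$ on which $v(b,a)\le v=Ca^{\kappa/2}$. Let $w_b$ be the indicator of $V(b,a)$. Let $H_X$ be the set of $x$ with $(j,x)\in H$ for some $j$, where $H$ is as in Lemma A.3.

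The second condition of Lemma A.4 holds with $\delta=2d_Ya^\epsilon/|B|$. Moreover,
$$na^2P(H_X)=O(a^{\kappa/20}\log n)\to0,\qquad na^2v=Cc_1^{2+\kappa/2}\log n,\qquad\log\frac1\delta\sim\frac{2\epsilon}{4+\kappa}\log n.$$
So Lemma A.4 applies when $c_1$ is small. This proves the theorem.

The first case of the corollary follows from Theorem 3.1. In the second case, the convex set $\Theta_0$ lies in a hyperplane with some unit normal $\mathbf e$. It also contains two points $\theta_0\pm u$ with $u\ne0$, so $\bar m_j(\theta_0,x)\ge|z'u|$ almost surely.

The point $\theta_n=\theta_0+a\mathbf e$ is at distance $a$ from $\Theta_0$. It violates the inequalities by at most $Ca$, and only on the set $\{|z'u|\le Ca\}$, which has probability at most $Ca$. At each $x$ at most one inequality fails, because $m_1+m_2\ge0$. Where inequality $j$ fails, set
$$\frac{dQ}{dP}=1+|\bar m_j(\theta_n,x)|\,\frac{m_j-\bar m_j}{\operatorname{var}(m_j\mid X_i=x)},$$
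and set $dQ/dP=1$ elsewhere.

Under $Q$, the failing moment has conditional mean zero. The other has nonnegative conditional mean, again because $m_1+m_2\ge0$. Thus $\theta_n\in\Theta_0(Q)$, and $\chi^2(Q,P)\le Ca^3$. For $a=cn^{-1/3}$ with $c$ small, $Q^n$ and $P^n$ are within $\zeta$ in total variation. Assumption 3.1 gives the result. ∎

### B.3 Proof of Theorem 4.2

Choose $U_0$ so that its boundary points are the points $\theta(b,0)$ with $b\in B$. This parametrization is bi-Lipschitz. Let $\theta_n\to\theta(b,0)$, and put $a_n=(1+L)\|\theta_n-\theta(b,0)\|$. By Lemma A.1 with $w$ the indicator of $V(b,a_n)$, the sequence is not detectable if
$$na_n^2\,v(b,a_n)\to0.\tag{8}$$
By Lemma A.2, $v(b,a)=O(a^{\kappa/2})$ for almost every $b$. This gives (i).

For (ii), let $\beta=\beta(s)$. If $v(b,a)=o(a^\beta)$ and $a_n=O(n^{-1/(2+\beta)})$, then (8) holds. So every $\theta(b,0)\in\Gamma(1/(2+\beta))$ has $\limsup_{a\to0}a^{-\beta}v(b,a)>0$. For $\beta=0$ this means $v(b,0)>0$, by continuity of $\pi$ from above. Now apply Lemma A.5. ∎

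### B.4 Proof of Theorem 4.3

The first statement follows from Theorems 3.1 and 4.2, since finitely many neighborhoods cover the compact boundary.

For the second, write $s=q+f$ with $q$ an integer and $0\le f<1$. If $f>0$, let $\mathcal D\subset[0,1]$ be the symmetric Cantor set of dimension $f$. Let $F$ be the distribution function of its natural measure. For some $c\le1$,
$$F(y+r)-F(y-r)\ge cr^f\qquad\text{for }y\in\mathcal D,\ 0<r\le1.$$
Let $X_i$ be uniform on $[0,1]^d$, and put
$$\mu_H(x)=\frac12\sum_{i\le q}x_i^2+\int_0^{x_{q+1}}F^{-1}(u)\,du.$$
If $f=0$, omit the last term, and omit the factor $\mathcal D$ below. Let $W_i^H$ be $\mu_H(X_i)$ plus an independent random sign, and let $W_i^L=W_i^H-2d-2$. Assumption 3.4 holds for a large enough $\Theta$, and $(-1,0,\dots,0)$ is an interior point of $\Theta_0$.

Consider slopes $b\in[0,1]^q\times\mathcal D\times\{0\}\times\dots\times\{0\}$. This set has dimension $s$. Put $\theta_0=(\min_x[\mu_H(x)-b'x],b)$. Then $\bar m_1(\theta_0,x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i$ is $1$-Lipschitz with minimum zero. Hence $\bar m_2(\theta_0,x)>0$, and $\theta_0$ is a boundary point. The terms behave as follows.

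- For $i\le q$, we have $\varphi_i=(x_i-b_i)^2/2\le a$ on an interval of length at least $\sqrt a$.
- For the Cantor coordinate, $\varphi_i$ vanishes at $F(b_i)$, and $|\varphi_i'|\le r$ between $F(b_i-r)$ and $F(b_i+r)$. Taking $r=a^{1/(1+f)}$ shows that $\varphi_i\le a$ on an interval of length $ca^{f/(1+f)}$.
- The remaining $\varphi_i$ are zero.

So $\bar m_1(\theta_0,x)\le da$ on a box $A$ of probability at least $ca^{\beta(s)}$.

Let $a=n^{-1/(2+\beta(s))}$, and obtain $\theta_n$ by adding $(d+t)a$ to the intercept of $\theta_0$. Exclude $\theta_n$, and no other point, when
$$\sum_{i:X_i\in A}m_1(W_i,\theta_n)<-\overline Y\sqrt{2N_A\log(1/\alpha)}.$$
Hoeffding's inequality, applied conditionally on the covariates, shows that Assumption 3.1 holds. Under $P$, the sum has conditional mean at most $-taN_A$ and conditional variance $N_A$. Also $a^2N_A\ge c$ with probability tending to one. For large $t$ the limiting power therefore exceeds $\alpha$. Thus all of these points $\theta_0$ belong to $\Gamma(1/(2+\beta(s)))$. ∎

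### B.5 Proof of Theorem 4.4

Write $\ell=\ell(P)$.

**Two preliminary facts.** For $x_0\in\mathcal X$ and $I\subseteq I(x_0)$, put
$$\omega_{x_0,I}(x)=\sum_{i\in I}h_i(x)+\|x-x_0\|^2.$$
Uniformly in $x_0$, $I$ and small $a$,
$$ca^{(d+\#I)/2}\le P(\omega_{x_0,I}(X_i)\le a)\le Ca^{(d+\#I)/2}.\tag{9}$$
To see this, fix a point of $\mathcal X$ and complete the $h_i$ that vanish there to a local coordinate system. In these coordinates, $\mathcal X$ is the product of an orthant and a linear space. For nearby $x_0$, the set in (9) lies between two boxes that have $\#I$ sides of order $a$ and the remaining sides of order $\sqrt a$. Finitely many such neighborhoods cover $\mathcal X$.

Next, let $(j,x_0)$ be a contact pair at a boundary point $\theta_0$. Then $x_0$ minimizes $\bar m_j(\theta_0,\cdot)$ on $\mathcal X$. The Karush–Kuhn–Tucker conditions give
$$\nabla_x\bar m_j(\theta_0,x_0)=\sum_{i\in I(x_0)}\lambda_i\nabla h_i(x_0),\qquad 0\le\lambda_i\le C.$$
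The bound on the multipliers is uniform, by linear independence and compactness. Since all gradients are Lipschitz on bounded sets,
$$\Big|\bar m_j(\theta_0,x)-\sum_{i\in I(x_0)}\lambda_ih_i(x)\Big|\le C\|x-x_0\|^2\qquad\text{for }x\in\mathcal X.\tag{10}$$

**Proof of (i).** There is a set of boundary points of positive measure on which the contact pair is unique, has the same index $j$, and has the same active set $I$ with $\#I=\ell$. By symmetry, suppose that $j=1$. Choose $\theta^*$ in this set so that each of its neighborhoods meets the set in positive measure.

The function $\bar m_2(\theta^*,\cdot)$ is bounded away from zero. So Assumption 3.3 holds with $\mathbf e=(1,0,\dots,0)'$. Use Appendix A with $b$ equal to the slope, so that $\tau_\xi(b)=\mu_H(x)-b'x$ and $\nabla\tau_\xi=-x$. Let $x(b)$ be the contact point at $\theta(b,0)$.

The point $x(b)$ lies in the closure of $V(b,a)$. By Lemma A.2, for almost every $b$ in our set there is a $C_b$ such that, for all small $a$,
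$$V(b,a)\subseteq\{x:\|x-x(b)\|\le C_b\sqrt a\}.\tag{11}$$

The first order condition reads $b=\Psi(x(b),\lambda)$, where
$$\Psi(x,\lambda)=\nabla\mu_H(x)-\sum_{i\in I}\lambda_i\nabla h_i(x).$$
The map $\Psi$ is Lipschitz on bounded sets, and $x(b)$ lies in a manifold of dimension $d-\ell$. The slopes with some $\lambda_i=0$ therefore lie in Lipschitz images of $(d-1)$-dimensional manifolds, which are null sets. For the other slopes, (10) and (11) give $\sum_{i\in I}h_i(x)\le C_b'a$ on $V(b,a)$.

Hence there is a set $G$ of positive measure, not depending on $a$, on which
$$V(b,a)\subseteq\{\omega_{x(b),I}\le Ca\}.\tag{12}$$
By (9), these sets have probability at most $v=Ca^{(d+\ell)/2}$.

Suppose that $\ell<d$. If $b,\tilde b\in G$ and $V(b,a)$ meets $V(\tilde b,a)$, then $\|x(b)-x(\tilde b)\|\le C\sqrt a$. So $\tilde b$ lies within $C\sqrt a$ of the $\ell$-dimensional affine space $\{\Psi(x(b),\lambda):\lambda\in\mathbb R^I\}$. It follows that each $x$ belongs to $V(b,a)$ for at most a fraction $\delta=Ca^{(d-\ell)/2}$ of $G$.

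Take $a=c_1r_n(P)$, let $w_b$ be the indicator of $V(b,a)$, and let $H_X$ be empty. Then $na^2v=Cc_1^{(4+d+\ell)/2}\log n$, while $\log(1/\delta)$ is asymptotic to a positive multiple of $\log n$ that does not depend on $c_1$. For small $c_1$, Lemma A.4 gives both bounds with $\zeta=0$.

Suppose that $\ell=d$. Then $x(b)$ is one of finitely many vertices. By (12), one set of probability at most $Ca^d$ contains $V(b,a)$ for all $b\in G$. Let $w$ be its indicator. By Lemma A.1, $\Theta_0(Q_w)$ contains the entire layer $\{\theta(b,a'):b\in G,\ 0<a'\le a\}$. Take $a=c_1n^{-1/(2+d)}$ with $c_1$ small. By (4), $Q_w^n$ and $P^n$ are within $\zeta$ in total variation. Coverage under $Q_w$ gives both bounds.

**Proof of (ii).**

*Coverage.* The errors $m_j-\bar m_j$ do not depend on $\theta$, and given $X_i$ they range over an interval of length at most $2\overline Y$. By Hoeffding's inequality and a union bound, (2) holds on the whole identified set with probability at least $1-\alpha$, under every $Q\in\mathcal N_\varepsilon(P)$. Together with the coverage of $\mathcal C_n^{KS}$ stated in Section 1.1, this gives Assumption 3.2.

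*Step 1: a constraint for every boundary point.* I claim that every boundary point $\theta_0$ has a triple $(j,x_0,I)$ with $I\subseteq I(x_0)$, $\#I\le\ell$ and
$$\bar m_j(\theta_0,x)\le C\omega_{x_0,I}(x)\qquad\text{for }x\in\mathcal X.\tag{13}$$
For almost every $\theta_0$, this follows from (10) and the definition of $\ell$. Such points are dense in the boundary. For any other point, take an approximating sequence along which $j$ and $I$ are constant and $x_0$ converges, and pass to the limit.

*Step 2: an instrument.* Define
$$\tilde\omega(x)=\sum_{i\in I}\nabla h_i(x_0)'(x-x_0)+K_2\|x-x_0\|^2.$$
For a large constant $K_2$, Taylor's theorem gives $\omega_{x_0,I}\le\tilde\omega\le C\omega_{x_0,I}$ on $\mathcal X$. The set $\{\tilde\omega\le a\}$ is a Euclidean ball, whose center may lie outside $\mathcal X$. Let $g$ be its indicator. By (9), its probability satisfies $p_g\ge ca^{(d+\#I)/2}$. By (13), $\bar m_j(\theta_0,x)\le Ca$ on its intersection with $\mathcal X$.

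*Step 3: points outside the identified set.* Any $\theta\in\Theta\setminus\Theta_0$ can be written as $\theta_0+u(\theta_0-\theta^\circ)$. Here $\theta^\circ$ is as in (7), $\theta_0$ is a boundary point, and $c\,d(\theta,\Theta_0)\le u\le C$. By linearity and (7),
$$\bar m_j(\theta,x)\le(1+u)\bar m_j(\theta_0,x)-u\rho_0.$$
So, if $d(\theta,\Theta_0)\ge Ra$ for a large constant $R$, then
$$\bar m_j(\theta,x)\le-cRa\quad\text{wherever }\bar m_j(\theta_0,x)\le Ca.\tag{14}$$

*Step 4: rejection by the KS test.* I use Lemmas B.1 and B.2 in the supplement to Armstrong (2018). They apply to a uniformly bounded class of functions $f$ with polynomial uniform $L_1$ covering numbers, provided $\sigma_n\sqrt{n/\log n}\to\infty$. With probability tending to one, for all $f$ in the class,
$$|(E_n-E)f|\le C\sqrt{\log n/n}\,(\sigma(f)\vee\sigma_n),\qquad\hat\sigma(f)\vee\sigma_n\le2(\sigma(f)\vee\sigma_n),$$
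where $\sigma(f)$ and $\hat\sigma(f)$ are the population and sample standard deviations. The class $\{m_j(\cdot,\theta)g\}$ qualifies, since balls form a VC class and $m_j$ is bounded and affine in $\theta$.

Given $\theta$, take $\theta_0$ from Step 3 and its triple from Step 1. Put $a=(\log n/n)^{2/(4+d+\#I)}$. Then $a^2p_g\ge c\log n/n$, and $\sigma(m_jg)\vee\sigma_n\le C\sqrt{p_g}$. If $d(\theta,\Theta_0)\ge Ra$, then (14) gives $Em_jg\le-cRap_g$. On the event above, for large $R$,
$$T_n(\theta)\ge(cR-C)\sqrt{\log n/n}>\bar c\sqrt{\log n/n},$$
simultaneously for all such $\theta$. Since $\#I\le\ell$, we obtain $\Delta(\mathcal C_n^{KS})=O_P((\log n/n)^{2/(4+d+\ell)})$. This is the required rate when $\ell<d$.

*Step 5: vertices.* Let $\ell=d$ and $a=n^{-1/(2+d)}$, and suppose that $d(\theta,\Theta_0)\ge Ra$. If the triple has $\#I<d$, Step 4 excludes $\theta$, because $(\log n/n)^{2/(3+2d)}=o(a)$.

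Otherwise $x_0$ is a vertex. By (13) and (14), $\bar m_j(\theta,x)\le-cRa$ on the ball $A$ used at $x_0$ in (2). This ball has probability at least $ca^d$, so $a^2N_A\ge c$ with probability tending to one. The left side of (2), divided by $\sqrt{N_A}$, is then at most $-cR+O_P(1)$. The $O_P(1)$ term is a maximum of $2J$ normalized error sums and does not depend on $\theta$. Taking $R$ large gives $\Delta(\mathcal C_n^*)=O_P(a)$.

Finally, $\Theta_0$ is a convex body and $\Theta$ is bounded. So $\operatorname{vol}(\mathcal C\setminus\Theta_0)\le C\Delta(\mathcal C)$ for every $\mathcal C\subseteq\Theta$. ∎

### B.6 Proof of Theorem 4.5

Use the set $G$ from the proof of Theorem 4.4(i). Now $I$ is empty and $b=\nabla\mu_H(x(b))$.

(i) Let $\Sigma(x)$ be the conditional covariance matrix of $(W_i^H,W_i^L)$. For small $\eta$, Assumption 3.3(iii) holds with
$$S=\eta\,(1,0)\,\Sigma(X_i)^{-1}\big(W_i^H-\mu_H(X_i),\ W_i^L-\mu_L(X_i)\big)'.$$
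With this choice, $Q_w$ adds exactly $Kaw$ to $\mu_H$ and leaves $\mu_L$ unchanged.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Put $w_b(x)=\chi((x-x(b))/(R\sqrt a))$. For a large fixed $R$ and small $a$, we have $w_b=1$ on $V(b,a)$, and $Kaw_b$ has $C^2$ norm at most $\varepsilon$.

If $w_b(x)>0$, then $\|b-\nabla\mu_H(x)\|\le CR\sqrt a$. So the first two conditions of Lemma A.4 hold with $v$ and $\delta$ of order $R^da^{d/2}$ and $H_X$ empty. Apply its first conclusion with $a=c_1r_n(P)$ and $c_1$ small.

(ii) By Rademacher's theorem, $\nabla\mu_H$ is differentiable outside a null set. The image of that set under the Lipschitz map $\nabla\mu_H$ is also null. So there is a $b\in G$ for which $\mu_H$ has a second order expansion at $x(b)$. By (11), the second derivative matrix there is positive definite.

The point $\theta_0=\theta(b,0)$ thus has a single interior contact point with nondegenerate quadratic growth. This gives Assumptions 3.5 and 3.6 of Armstrong (2018), with $\gamma=2$. His Theorems 4.2 and 4.4 then state that, for small $t>0$, the probability of rejecting $\theta_0+tn^{-r}\mathbf e$ tends to zero, where
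$$r=\frac{2}{4+2d+2(d+1)/p}\ \text{ for bounded weights},\qquad r=\frac{2}{4+d+2(d+1)/p}\ \text{ for variance weights}.$$
The claim follows from (3). ∎
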